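# Zero-sum turn games using nested rollouts: the cost of security guarantees from every state

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns deterministic zero-sum turn games in which each player is given a list of policies that the opponent may use. We ask how much simulation it takes to evaluate, at the current state, a pair of pure state-feedback policies that secure a common level against these lists from every state. For lists of sizes $m\ge n\ge2$, horizon $H$, and $K+1$ possible outcomes, the best deterministic planner makes $\Theta(H^{K(m-1)+n-1})$ simulator calls per decision in the worst case, with constants that depend only on $m,n,K$. The upper bound comes from a two-dimensional array of nested rollouts, each clipped between its two neighbors, and is independent of the number of states. For win/lose games, $\Theta(H^{m+n-2})$ calls are also necessary and sufficient for a restricted feedback saddle-point. When the number of outcomes grows linearly with the horizon, protection against just two constant policies per player forces perfect play and is PSPACE-hard.

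## I. Introduction

Simulating known heuristics is a well-established way to choose moves in games that are too large to solve, from backgammon [2] to solitaire [3]. With a single player it comes with a guarantee: simulating each heuristic from the current state and following the best one gives a state-feedback policy that is at least as good as all of them, from every state [4]. This paper determines what the corresponding guarantee costs with two players.

Our starting point is the work of Anderson, Darken, and Hespanha [1], who study turn games with a list of heuristics for each player. They show that the greedy policies of a $Q$-function secure a common level against all listed opponents, provided that the fixed-point equation holds on a set of states that is invariant for the listed and the greedy policies [1, Sec. V]. Their argument gives this "protection" from every state of the set.

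The hypothesis can be far more expensive to check than the conclusion. If there are two actions and each list contains the two constant policies, an invariant set contains every state reachable from it. Yet protection at a given state can be checked with one play per listed policy. This suggests a question: *can protected policies be evaluated on demand at the current state, as in the single-player case, without ever building an invariant set?* We formalize it in Section II.

The answer is positive for fixed list sizes and a fixed number of outcomes. In Section III we construct protected policies whose cost is polynomial in the horizon, with degree

$$d:=K(m-1)+n-1, \tag{1}$$

where $m\ge n\ge 2$ are the list sizes and $K+1$ is the number of outcomes. In Section IV we prove that no deterministic planner has a smaller degree. The contrast with the one-sided problem is sharp. When one list has a single policy, each further heuristic for the other player *adds* one rollout. When both lists have at least two, each further heuristic *multiplies* the order of the cost by at least the horizon.

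Section V treats finer reward scales. We obtain the exact degree for protection up to a tolerance $\epsilon$, and show that exact protection can be as hard as solving the game.

### A. Related work

*Rollout and policy switching* [2], [4] settle our question when one list has a single policy. The idea of nesting rollouts appears in [3], [5], where it is used to strengthen single-player search.

*Adversarial policy switching*, studied by King, Fern, and Hostetler [6], is the closest earlier work besides [1]. They show that simulating all pairs of listed policies at each state and following the maximin policy can perform arbitrarily badly. They also give a modification whose worst case is no worse than that of the best fixed listed policy. For the two players, these benchmarks are the pure lower and upper values of the matrix of simulated outcomes, which generally differ. Protection requires closing this gap at every state. We are not aware of an earlier method that does so at a cost subexponential in the horizon and independent of the number of states, even for win/lose games with two policies per list.

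*Population methods* [7] also train against sets of policies, but they enlarge these sets iteratively and return mixtures of policies. The exponential lower bounds in [8] concern one such algorithm, double oracle, whereas ours hold for all deterministic planners.

Our model of *online planning* follows [9]. The counting argument in Proposition 2 is of a kind that is standard for AND–OR trees [10], [11].

*Clipping between two obstacles* is the dynamic programming principle of stopping games [12], and obstacles formed from neighboring value functions appear in switching games [13]. Our recursion (4) has this form. The new step is to extract from it a single state-feedback policy that is secure against an entire list.

## II. Protection in zero-sum turn games

We consider a finite state-space $\mathcal S$ partitioned into sets $\mathcal S_1,\mathcal S_2,\mathcal S_{\rm end}$. At a state $s\in\mathcal S_k$, player $\mathsf P_k$ selects an action $a$ and the game moves to $f(s,a)$. At a terminal state $s\in\mathcal S_{\rm end}$, player $\mathsf P_2$ pays $\mathsf P_1$ the reward $g(s)\in\{0,\dots,K\}$. Every play, from any state, ends within $H$ moves. The players need not alternate, and rewards earned along the way are modeled by keeping the score in the state. We call the game *win/lose* if $K=1$.

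A *policy* for $\mathsf P_k$ assigns an action to each state of $\mathcal S_k$. We write $J_{\pi_1,\pi_2}(s)$ for the reward when $\pi_1$ and $\pi_2$ are played from $s$.

### A. Protected policies

The game comes with *listed* policies $\alpha_1,\dots,\alpha_m$ for $\mathsf P_1$ and $\beta_1,\dots,\beta_n$ for $\mathsf P_2$. For a pair of policies $(\pi_1,\pi_2)$, not necessarily listed, let

$$x_j(s):=J_{\pi_1,\beta_j}(s),\qquad y_i(s):=J_{\alpha_i,\pi_2}(s).$$

The pair is *protected* if there is a *security level* $v:\mathcal S\to\mathbb R$ such that

$$y_i(s)\le v(s)\le x_j(s),\qquad\forall s\in\mathcal S,\ \forall i,j. \tag{2}$$

Because (2) holds at every state, a player whose opponent changes heuristic or makes an unlisted move still has a guarantee from the state reached.

The pair is a *restricted feedback saddle-point* if (2) holds with $v=J_{\pi_1,\pi_2}$, which is the form obtained in [1] on an invariant set. Such a pair always exists, by backward induction.

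### B. Planners

A *simulator call* at a nonterminal state returns its owner, its successors, and the actions that the listed policies take there. A call at a terminal state returns its reward. States are identified by names, which are binary strings.

A *planner* is a deterministic algorithm that receives $m,n,K,H$ and a nonterminal state $s$. It calls the simulator first at $s$, then at any states returned by earlier calls, and finally outputs an action. It keeps no memory between runs, so it defines a pair of policies in each game. A planner is *protecting* if this pair is always protected.

We denote by $C(m,n,K,H)$ the smallest worst-case number of calls per run among protecting planners. For $n=1$, one can take $\pi_2=\beta_1$ and obtain $\pi_1$ by policy switching [4], so $C\le m(H+1)$. Up to exchanging the players, the remaining cases are covered by our main result.

**Theorem 1 (Cost of protection).** *Let $m\ge n\ge2$, $K\ge1$, $H\ge1$, and let $d$ be given by (1). Then*

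$$\frac14\left\lfloor\frac{H}{34Kmnd}\right\rfloor^{d}\le C(m,n,K,H)\le(2K+m)(H+1)^d. \tag{3}$$

The two inequalities are Lemmas 1 and 2 below. Both proofs use the *mirror image* of a game, in which the players and their lists are exchanged and $g$ is replaced by $K-g$. Mirroring preserves protection.

## III. Nested rollouts

Actions that are good against different opponents may conflict. We avoid this by building sets of states in which $\mathsf P_1$ can keep the play against one opponent each, and arranging for these sets to be *nested*. Staying in the smallest one then respects all the others.

### A. Security levels

Extend the lists periodically, with $\alpha_{i+m}=\alpha_i$ and $\beta_{j+n}=\beta_j$. Let $f_{ij}(s)$ be the successor of $s$ under the pair $(\alpha_i,\beta_j)$. Set $V_{0j}:=-\infty$ and $V_{i0}:=+\infty$. For $i,j\ge1$, let $V_{ij}:=g$ on terminal states and, elsewhere,

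$$V_{ij}(s):=\operatorname{median}\big\{V_{i-1,j}(s),\ V_{ij}(f_{ij}(s)),\ V_{i,j-1}(s)\big\}. \tag{4}$$

Thus $V_{ij}$ is a rollout of $(\alpha_i,\beta_j)$ whose result is clipped at every step between two neighbors in the array. Define

$$X^\theta_{ij}:=\{s:V_{ij}(s)\ge\theta\},\qquad i_\theta:=(K-\theta+1)(m-1)+1,\qquad j_\theta:=\theta(n-1)+1.$$

The *chain* is the sequence of sets obtained by concatenating, for $\theta=1,\dots,K$, the sequences

$$X^\theta_{i_\theta,\,j_{\theta-1}},\ \ X^\theta_{i_\theta,\,j_{\theta-1}+1},\ \ \dots,\ \ X^\theta_{i_\theta,\,j_\theta-1},\ \ X^\theta_{i_\theta-1,\,j_\theta}. \tag{5}$$

The policy $\pi_1$ acts as follows at $s\in\mathcal S_1$.

1. Find the last set $X^\theta_{ij}$ of the chain that contains $s$. If there is none, play $\alpha_1(s)$.
2. Otherwise, play $\alpha_{i'}(s)$ for the largest $i'\in\{1,\dots,i\}$ such that $f(s,\alpha_{i'}(s))\in X^\theta_{ij}$.

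The policy $\pi_2$ is given by the same rule in the mirror image of the game.

**Lemma 1 (Upper bound).** *Under the assumptions of Theorem 1, the pair $(\pi_1,\pi_2)$ is well defined and protected, with security level*

$$v(s)=\max\big(\{0\}\cup\{\theta\in\{1,\dots,K\}:V_{i_\theta j_\theta}(s)\ge\theta\}\big).$$

*Each of its actions can be computed with at most $(2K+m)(H+1)^d$ calls.*

The sets $X^\theta_{i_\theta j_\theta}$ that determine $v$ are left out of the chain. The policy $\pi_1$ turns out to stay inside them without computing them, which saves a factor of $H$. The proof uses three properties of (4).

**Proposition 1.** *For all $i,j\ge1$:*

*(a) $V_{i-1,j}\le V_{ij}\le V_{i,j-1}$.*

*(b) $V_{ij}(s)\le\max_{1\le i'\le i}V_{ij}(f_{i'j}(s))$ at every nonterminal state $s$.*

*(c) All values $V_{i'j'}(s)$ with $i'\le i$ and $j'\le j$ can be computed with a total of at most $(H+1)^{i+j-1}$ calls.*

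*Proof of Proposition 1.* For (a), we use induction on $i+j$. The inequality $V_{i-1,j}\le V_{i,j-1}$ is trivial if $i=1$ or $j=1$. Otherwise it follows from $V_{i-1,j}\le V_{i-1,j-1}\le V_{i,j-1}$. Since the median of three numbers lies between any two of them, (a) follows. For the same reason,

$$V_{ij}(s)\le\max\{V_{i-1,j}(s),\ V_{ij}(f_{ij}(s))\}. \tag{6}$$

Induction on $i$, using (6) and $V_{i-1,j}\le V_{ij}$, gives (b).

For (c), unwinding (4) only visits states reached from $s$ by at most $H$ transitions $f_{i'j'}$, along which both indices are nonincreasing. A nonincreasing sequence of given length in $\{1,\dots,i\}$ is determined by how often each of $2,\dots,i$ occurs. So for each of the $H+1$ lengths there are at most $(H+1)^{i-1}(H+1)^{j-1}$ such states, and one call at each suffices. ∎

*Proof of Lemma 1.* By Proposition 1(a), each sequence (5) is decreasing under inclusion. For $\theta<K$, its last set contains the first set $X^{\theta+1}_{i_{\theta+1},j_\theta}$ of the next sequence, because $i_{\theta+1}\le i_\theta-1$. Hence the whole chain is decreasing.

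Proposition 1(b) has two consequences for a state $s\in X^\theta_{ij}$. If $s\in\mathcal S_2$, then $\beta_j$ moves to a state of $X^\theta_{ij}$. If $s\in\mathcal S_1$, then some $\alpha_{i'}$ with $i'\le i$ does. The latter shows that $\pi_1$ is well defined. Since the chain is decreasing, a move of $\pi_1$ never leaves any set of the chain.

We claim that a move of $\pi_1$ never leaves $X^\theta_*:=X^\theta_{i_\theta j_\theta}$ either. We have

$$X^\theta_{i_\theta-1,j_\theta}\subseteq X^\theta_*\subseteq X^\theta_{i_\theta,j_\theta-1},$$

and the two outer sets are consecutive in the chain. Let $s\in X^\theta_*\cap\mathcal S_1$. If $s$ belongs to the set on the left, so does its successor under $\pi_1$. Otherwise, step 1 selects the set on the right. In that case $V_{i_\theta-1,j_\theta}(s)<\theta\le V_{i_\theta j_\theta}(s)$, so (6) shows that $\alpha_{i_\theta}$ moves into $X^\theta_*$. Step 2 therefore selects this action, which proves the claim.

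Now let $s\in X^\theta_*$ and $j_{\theta-1}\le j\le j_\theta$. Then $s\in X^\theta_{i_\theta j}$, and neither $\pi_1$ nor $\beta_j$ leaves this set. Their play thus ends with a reward of at least $\theta$. These $n$ consecutive indices cover the whole list, so

$$V_{i_\theta j_\theta}(s)\ge\theta\ \Longrightarrow\ x_j(s)\ge\theta\quad\forall j. \tag{7}$$

In the mirror image, the array is $V'_{ji}=K-V_{ij}$, and the indices associated with the threshold $K+1-\theta$ are $(j_\theta,i_\theta)$. The proof of (7) only used $m,n\ge2$, so it applies there too and gives

$$V_{i_\theta j_\theta}(s)\le\theta-1\ \Longrightarrow\ y_i(s)\le\theta-1\quad\forall i. \tag{8}$$

We obtain (2) from (7) with $\theta=v(s)$ and (8) with $\theta=v(s)+1$. When one of these thresholds falls outside $\{1,\dots,K\}$, the corresponding inequality is trivial.

It remains to count calls. Every set $X^\theta_{ij}$ of the chain satisfies

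$$i+j-1\le i_\theta+j_\theta-2=(K-\theta+1)(m-1)+\theta(n-1)\le d.$$

Step 1 uses Proposition 1(c) twice for each $\theta$, with the indices $(i_\theta,j_\theta-1)$ and $(i_\theta-1,j_\theta)$. Step 2 uses it at no more than $m$ successors. The count for $\pi_2$ is the same, with $n\le m$ successors. ∎

### B. Saddle-points for win/lose games

Lemma 1 says nothing about the play of $\pi_1$ against $\pi_2$. In win/lose games this can also be controlled, at the same order of cost, by clipping the policies instead of their values.

**Theorem 2 (Restricted saddle-points).** *For $K=1$, there is a planner that defines a restricted feedback saddle-point with at most $(4H+4)^{m+n-2}$ calls per run. For fixed $m,n\ge2$, this order in $H$ is optimal.*

*Proof.* We construct maps $\pi^{ij}$ that assign actions to the states of both players. Let $W_{ij}$ be the set of states from which following $\pi^{ij}$ gives reward 1, with the conventions $W_{0j}:=\emptyset$ and $W_{i0}:=\mathcal S$. Writing $A:=W_{i-1,j}$ and $B:=W_{i,j-1}$, define $\pi^{ij}(s)$ to be

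- $\pi^{i-1,j}(s)$, for $s\in A$;
- $\pi^{i,j-1}(s)$, for $s\notin B$;
- $\alpha_i(s)$ if this action leads into $B$, and $\pi^{i,j-1}(s)$ otherwise, for $s\in(B\setminus A)\cap\mathcal S_1$;
- $\beta_j(s)$ if this action leads outside $A$, and $\pi^{i-1,j}(s)$ otherwise, for $s\in(B\setminus A)\cap\mathcal S_2$.

No map with a zero index is ever invoked.

We first show $A\subseteq W_{ij}\subseteq B$, by induction on $i+j$. As in Proposition 1(a), the induction hypothesis gives $A\subseteq B$, so the four cases are disjoint. From a state of $A$, the play follows $\pi^{i-1,j}$, stays in $A$, and ends with reward 1. From a state outside $B$, it follows $\pi^{i,j-1}$, stays outside $B$, and ends with reward 0.

Next, a move of $\beta_j$ from $s\in W_{ij}\cap\mathcal S_2$ stays in $W_{ij}$. If $s\in A$, this holds by induction on $i$. Otherwise, the move either leads into $A$ or is the move of $\pi^{ij}$.

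Finally, for $1\le j'\le j$, a move of $\pi^{ij}$ from $s\in W_{ij'}\cap\mathcal S_1$ stays in $W_{ij'}$. If $s\in W_{ij}$, the move stays in $W_{ij}\subseteq W_{ij'}$. Otherwise $j'<j$ and $s\notin A$. The move then either leads into $B\subseteq W_{ij'}$ or is the move of $\pi^{i,j-1}$, to which induction on $j$ applies.

Let $\pi_1,\pi_2$ be the restrictions of $\pi^{mn}$ to $\mathcal S_1,\mathcal S_2$. From $s\in W_{mn}$, the play of $\pi_1$ against $\beta_j$, $j\le n$, stays in $W_{mj}$, so $x_j(s)=1$. The construction is symmetric under mirroring, so $y_i(s)=0$ for all $i$ when $s\notin W_{mn}$. This is (2) with $v=J_{\pi_1,\pi_2}$.

Let $c_{ij}$ be the worst-case cost of evaluating $\pi^{ij}$, with $c_{11}=1$ and $c_{0j}=c_{i0}=0$. For $i+j>2$, it suffices to play out each of $\pi^{i-1,j}$ and $\pi^{i,j-1}$ from $s$ and from one successor. Hence $c_{ij}\le2(H+1)(c_{i-1,j}+c_{i,j-1})$, which gives the stated bound. Optimality follows from Lemma 2 below, since a restricted feedback saddle-point is protected. ∎

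## IV. Limits of state-feedback planning

**Lemma 2 (Lower bound).** *Under the assumptions of Theorem 1, let $U$ be any set of $2^{2H+3}$ names. Suppose that a planner makes at most $C$ calls per run and is protecting on all games with two actions and names in $U$. Then $C\ge\rho^d/4$, where $\rho:=\lfloor H/(34Kmnd)\rfloor$.*

The idea is that a state-feedback policy of $\mathsf P_2$ cannot know which heuristic brought the game to the current state. If one action loses to $\alpha_i$ and the other loses to $\alpha_{i'}$, it must give up against one of them. We observe its choice, and then build the earlier part of the game so that this heuristic is the one that arrives. Repeating this produces many hidden opportunities for a listed policy to defeat $\pi_2$, and protection obliges $\pi_1$ to check all of them.

For the rest of the section we fix the planner, and $x_j,y_i$ refer to its policies.

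### A. Test games

Let $\ell:=\lfloor H/2\rfloor$. A *corridor* is a path of $\ell$ states of $\mathsf P_1$ followed by a terminal state, in which both actions lead to the next state. Two rooted games $T,T'$ with disjoint names can be *joined* under a new root in two ways.

- In $T\vee_iT'$, the root belongs to $\mathsf P_1$. The policy $\alpha_i$ moves to $T$ and the other listed policies move to $T'$.
- In $T\wedge_jT'$, the root belongs to $\mathsf P_2$. The policy $\beta_j$ moves to $T$ and the other listed policies move to $T'$.

An *$h$-tree* is a corridor or, if $h\ge1$, a join of two $(h-1)$-trees, with all names in $U$. We only consider $h\le H-\ell$, so an $h$-tree has horizon at most $H$ and fewer than $N:=2^{H+1}$ states.

We write $x(T)$ and $y(T)$ for the vectors $(x_j)$ and $(y_i)$ at the root of $T$. A planner only sees descendants of the current state, so its actions inside $T$ do not change when $T$ is joined to another game. Therefore, for $i'\ne i$ and $j'\ne j$,

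$$\begin{aligned}
y_i(T\vee_iT')&=y_i(T), & y_{i'}(T\vee_iT')&=y_{i'}(T'), & x(T\vee_iT')&\in\{x(T),x(T')\},\\
x_j(T\wedge_jT')&=x_j(T), & x_{j'}(T\wedge_jT')&=x_{j'}(T'), & y(T\wedge_jT')&\in\{y(T),y(T')\}.
\end{aligned}\tag{9}$$

The choices in the last column are made by the planner at the new root.

A *test* is an $h$-tree $T$ together with disjoint nonempty sets $Z_1,\dots,Z_r$ of terminal states with reward $K$, called *blocks*. For $\zeta\in Z_1\times\dots\times Z_r$, let $T[\zeta]$ be the game in which the rewards at $\zeta_1,\dots,\zeta_r$ are lowered to 0. The test is *$j$-valid* if $x_j(T[\zeta])=0$ for all $\zeta$.

A *variant* is a pair $(\zeta,b)$ with $1\le b\le r$. It stands for the game $T[\zeta,b]$, in which all these rewards except the one at $\zeta_b$ are lowered, and it has weight $|Z_b|/(|Z_1|\cdots|Z_r|)$. For $1\le\theta\le K$, the variant is *$(i,\theta)$-good* if $y_i(T[\zeta,b])\ge\theta$. The *$(i,\theta)$-score* of the test is the total weight of these variants, that is,

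$$\sum_{b=1}^r|Z_b|\,\Pr\big[y_i(T[\zeta,b])\ge\theta\big]$$

for a uniformly distributed $\zeta$.

Since the planner may react to names, we need good tests to remain available when some names are taken. With $\phi(h):=2^{2H+2-h}\ge2N$, define

$$E^\theta_{ij}(h):=\min_{\substack{F\subseteq U\\|F|\le\phi(h)}}\ \max_T\ \big((i,\theta)\text{-score of }T\big), \tag{10}$$

where $T$ ranges over the $j$-valid tests on $h$-trees that use no name in $F$. This quantity is nondecreasing in $h$. It is at least 1, as shown by a corridor whose terminal state forms the only block.

**Proposition 2 (Scores bound the cost).** *For all $i,j,\theta,h$, we have $E^\theta_{ij}(h)\le4C$.*

*Proof.* Take a $j$-valid test with $(i,\theta)$-score $E$. Consider the procedure that plays $\pi_1$ against $\beta_j$ from the root, running the planner as needed, and returns the final reward. It makes at most $(H+1)C$ calls. It returns 0 on every $T[\zeta]$. By (2), it returns at least $\theta\ge1$ on every good variant.

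Fix $b$ and all coordinates of $\zeta$ other than $\zeta_b$. This determines the game $T[\zeta,b]$. If it is good, the procedure run on it must call every state of $Z_b$. Otherwise, choosing an uncalled state as $\zeta_b$ would give the same run on $T[\zeta]$.

Order $Z_b$ by the time of the first call in this run. If $\zeta_b$ is the $k$th state in this order, the run on $T[\zeta]$ is identical until $\zeta_b$ is called, so it calls at least $k$ states of $Z_b$. On average over $\zeta_b$, it calls at least $|Z_b|/2$ of them.

Averaging over the other coordinates and summing over $b$, we find a game $T[\zeta]$ on which at least $E/2$ distinct terminal states are called. Each of them requires $\ell+1$ calls in its own corridor. Hence $(\ell+1)E/2\le(H+1)C$, and the result follows from $\ell+1\ge(H+1)/2$. ∎

### B. Growth of the scores

**Proposition 3 (Combining tests).**

*(a) Let $i\ne i'$ and $j\ne j'$, and write $E=E^\theta$. At least one of the following holds:*

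$$E_{i'j}(h+2)\ge E_{i'j}(h)+\tfrac12E_{ij}(h), \tag{11}$$

$$E_{ij'}(h+2)\ge E_{ij'}(h)+\tfrac12E_{i'j'}(h). \tag{12}$$

*The same is true if (10) is restricted to tests whose blocks are singletons.*

*(b) For $\theta\ge2$ and all $i,i',j$, we have $E^{\theta-1}_{i'j}(h+1)\ge E^\theta_{ij}(h)$.*

*Proof.* (a) Let $F_1,F_2$ attain the minima in (10) for the left-hand sides of (11) and (12). Reserve three names outside $F_1\cup F_2$ for new roots. Then choose, one after another, four tests $T_{pq}$ on $h$-trees, for $p\in\{i,i'\}$ and $q\in\{j,j'\}$. We require $T_{pq}$ to be $q$-valid with $(p,\theta)$-score at least $E_{pq}(h)$, and to avoid $F_1\cup F_2$ and all names chosen before it. This is possible because $2\phi(h+2)+3N+3\le\phi(h)$.

Keeping all blocks, form

$$L:=T_{ij}\vee_iT_{i'j},\qquad R:=T_{ij'}\vee_iT_{i'j'}.$$

By (9), $L$ is $j$-valid and $R$ is $j'$-valid. Say that a variant of $L$ or $R$ has *type $pq$* if its block lies in $T_{pq}$ and its restriction to $T_{pq}$ is $(p,\theta)$-good. By (9), such a variant is itself $(p,\theta)$-good. The variants of type $pq$ have total weight at least $E_{pq}(h)$.

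Draw independently a variant $L^*$ of type $ij$ and a variant $R^*$ of type $i'j'$, with probabilities proportional to their weights. Consider the planner's action at the root of $L^*\wedge_jR^*$.

Suppose that it moves to $R^*$ with probability at least $1/2$. We can then fix one $R^*$ for which this happens for at least half of the weight of the variants $L^*$. Regard $R^*$ as a fixed game without blocks, and form the test $L\wedge_jR^*$. It is $j$-valid by (9). Two disjoint groups of its variants are $(i',\theta)$-good:

- all variants of type $i'j$, because $y_{i'}\ge\theta$ at both successors of the root;
- the variants of type $ij$ for which the planner moves to $R^*$, because $y_{i'}(R^*)\ge\theta$.

Since the test avoids $F_1$, this proves (11).

Otherwise the planner moves to $L^*$ with probability at least $1/2$, and we fix a suitable $L^*$ instead. The test $L^*\wedge_jR$ is $j'$-valid and avoids $F_2$. All its variants of type $ij'$ are $(i,\theta)$-good, and so is at least half of the weight of those of type $i'j'$. This proves (12). Neither construction creates new blocks, so the argument also applies to tests with singleton blocks.

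(b) Let $F$ attain the minimum for the left-hand side. Outside $F$, reserve names for a new root and for a corridor $T_0$ with reward $\theta-1$. Since $\phi(h+1)+N\le\phi(h)$, there is a $j$-valid test $T$ on an $h$-tree that avoids $F$ and these names and has $(i,\theta)$-score at least $E^\theta_{ij}(h)$.

The test $T\wedge_jT_0$ is $j$-valid. At its root, $x_{j'}=\theta-1$ for any $j'\ne j$. In an $(i,\theta)$-good variant of $T$, moving from the root into $T$ would give $y_i\ge\theta$ and violate (2). The planner must therefore move to $T_0$, which gives $y_{i'}=\theta-1$ for every $i'$. ∎

Part (b) makes a score available for every listed policy, at the price of one reward level. In part (a), the planner chooses which score grows. The next result shows that no sequence of such choices can prevent growth of degree $m-1$.

**Proposition 4 (Forced growth).** *Let $\rho\ge2$ and $\Delta:=8\rho mnd$. Suppose that numbers $E_{ij}(h)\in[1,\rho^d)$, given for $h_0\le h\le h_0+\Delta$, are nondecreasing in $h$ and satisfy the alternative in Proposition 3(a). Put $e_{ij}:=\lfloor\log_\rho E_{ij}\rfloor$. Then there is an index $i^*$ such that*

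$$e_{i^*j}(h_0+\Delta)\ge\min_ie_{ij}(h_0)+m-1,\qquad\forall j.$$

*This holds for any $m,n\ge2$, in either order.*

*Proof.* Split the range of $h$ into $mnd$ intervals of length $8\rho$. The $mn$ integers $e_{ij}$ are nondecreasing and lie in $\{0,\dots,d-1\}$, so there is an interval on which all of them are constant. Let $h$ be its left endpoint.

Fix $i\ne i'$ and $j\ne j'$, and apply the alternative at $h,h+2,\dots,h+8\rho-2$. One of (11) and (12) holds at least $2\rho$ times. Thus $E_{i'j}(h+8\rho)\ge\rho E_{ij}(h)$ or $E_{ij'}(h+8\rho)\ge\rho E_{i'j'}(h)$. On this interval we therefore have

$$e_{i'j}>e_{ij}\quad\text{or}\quad e_{ij'}>e_{i'j'},\qquad\forall i\ne i',\ j\ne j'. \tag{13}$$

It follows that, of any two rows $i,i'$ of the matrix $(e_{ij})$, one is strictly larger in every column. Indeed, suppose that $e_{i'j}\le e_{ij}$ for some $j$. By (13), $e_{ij'}>e_{i'j'}$ for all $j'\ne j$. Applying (13) again with $j$ and one such $j'$ exchanged gives $e_{ij}>e_{i'j}$ as well.

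The $m$ rows are thus totally ordered, and the largest exceeds the smallest by at least $m-1$ in every column. Monotonicity in $h$ completes the proof. ∎

*Proof of Lemma 2.* Since $C\ge1$, we may assume that $\rho\ge2$. Suppose that $C<\rho^d/4$. By Proposition 2, every $E^\theta_{ij}(h)$ is then smaller than $\rho^d$.

We begin with the mirror image of (10), for singleton blocks and threshold $K$. In terms of the original game, a mirrored test that is valid for $i$ is an $h$-tree $T$ with $y_i(T)=K$ and some marked terminal states of reward $K$. Its score for $j$ is the number of marked states $z$ such that lowering the reward at $z$ alone to 0 gives $x_j=0$ at the root. Let $\tilde E_{ij}(h)$ be the quantity corresponding to (10).

Collect the states $z$ counted in such a score into a *single block*. The result is an ordinary $j$-valid test on the same tree. All its variants are equal to $T$, so its $(i,K)$-score is the size of the block. Hence

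$$\tilde E_{ij}(h)\le E^K_{ij}(h)<\rho^d.$$

Propositions 3(a) and 4, applied in the mirror image, now give an index $j^*$ such that

$$E^K_{ij^*}(\Delta)\ge\tilde E_{ij^*}(\Delta)\ge\rho^{n-1},\qquad\forall i.$$

We next descend through the thresholds $\theta=K,\dots,1$. Suppose that $E^\theta_{ij^*}(h)\ge\rho^k$ for all $i$ and some integer $k$. By Proposition 4, $E^\theta_{i^*j^*}(h+\Delta)\ge\rho^{k+m-1}$ for some $i^*$. If $\theta\ge2$, Proposition 3(b) then gives $E^{\theta-1}_{ij^*}(h+\Delta+1)\ge\rho^{k+m-1}$ for all $i$.

After the last threshold, we have for some $i$

$$E^1_{ij^*}\big((K+1)\Delta+K-1\big)\ge\rho^{\,n-1+K(m-1)}=\rho^d.$$

All values of $h$ used are admissible, because $(K+1)\Delta+K-1\le17K\rho mnd\le H/2\le H-\ell$. This contradiction proves the lemma, and with it Theorem 1. ∎

**Remark 1 (Calls at arbitrary states).** If names may be long, the bound also holds for planners that can call any string and are told when it is not a state. Modify such a planner so that it assumes the answer "not a state" for every string it has not yet been shown. Draw the names of $U$ at random among the strings of a given length. For a fixed unnamed game and starting state, the probability of guessing a name not yet shown tends to zero as this length grows. There are only finitely many such games, so for some choice of $U$ the modification changes no run. Lemma 2 then applies.

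## V. Games with many outcomes

Theorem 1 also determines the cost of approximate protection.

**Corollary 1 (Protection up to a tolerance).** *Fix $m\ge n\ge2$ and $0<\epsilon<1$. For rewards in $[0,1]$, the optimal number of calls per run that ensures $y_i(s)\le x_j(s)+\epsilon$ for all $s,i,j$ is*

$$\Theta\big(H^{(\lceil1/\epsilon\rceil-1)(m-1)+n-1}\big).$$

*Proof.* Let $K:=\lceil1/\epsilon\rceil-1$. For the upper bound, partition $[0,1]$ into $K+1$ intervals of length at most $\epsilon$ and replace each reward by the index of its interval. For the lower bound, use rewards that are multiples of $1/K>\epsilon$, for which the approximate and exact guarantees coincide. ∎

When $K$ may grow with the horizon, restricting the opponents brings no essential simplification, even if the listed policies are trivial.

**Theorem 3 (Two heuristics can force perfect play).** *Let $G$ be a win/lose game with actions $\{0,1\}$ and horizon $H$. There is a game $G'$ with horizon $3H$ and $K=6H+2$, in which each list consists of the two constant policies, with the following property. For every nonterminal state $s$ of $G$, the action of any protected pair at one designated state of $G'$ reveals who wins $G$ from $s$ under perfect play.*

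*Consequently, evaluating a protected pair is PSPACE-hard when the simulator is given as a circuit. It also takes $\Omega(2^H)$ calls at horizon $3H$, even for randomized algorithms that know the transition graph and may err with probability $1/3$.*

*Proof.* States of $G'$ carry a clock $t$ that starts at 1. Each move of $G$ is replaced by three steps: an *offer* to the waiting player, the move itself, and a second offer to the same waiting player. At an offer, action 0 continues and action 1 concedes.

A player who concedes at time $t$ pays $t$ to the other, and so does the loser of a terminal state of $G$ reached at time $t$. We work with these signed rewards, since adding $3H+1$ puts them in $\{0,\dots,K\}$. The policies $\alpha_1,\beta_1$ always play 0, and $\alpha_2,\beta_2$ always play 1.

Let $(s,t)$ be the state of $G'$ at which the state $s$ of $G$ is entered at time $t$. Fix a protected pair. We show by backward induction on $t$ that

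$$y_1(s,t)\ge t\ \text{ if }\mathsf P_1\text{ wins from }s,\qquad x_1(s,t)\le-t\ \text{ otherwise}. \tag{14}$$

This is clear for terminal $s$. By symmetry, we may assume that $s\in\mathcal S_1$, so both offers belong to $\mathsf P_2$. Consider such an offer $u$ at time $\tau$, with continuation $c$. We have $x_2(u)=\tau$ and $x_1(u)=x_1(c)$. Hence (2) implies:

- If $\max_iy_i(c)>\tau$, then $\pi_2$ concedes at $u$, and $y_1(u)=y_2(u)=\tau$.
- If $x_1(c)<0$, then $\pi_2$ does not concede at $u$.

By the induction hypothesis, the second offer has $y_1=y_2=t+2$ after a winning move of $\mathsf P_1$, and $x_1\le-(t+3)$ after a losing one.

If $\mathsf P_1$ wins from $s$, one of $\alpha_1,\alpha_2$ makes a winning move, so $\max_iy_i\ge t+2$ at the move state. By (2), $\pi_1$ must also make a winning move. Moreover, $\pi_2$ concedes at the first offer, so $y_1(s,t)=t$.

If $\mathsf P_1$ loses from $s$, both moves lose, so $x_1\le-(t+3)$ at the move state and at $(s,t)$. In this case $\pi_2$ does not concede. This proves (14), and shows that the waiting player concedes at $(s,1)$ exactly when that player loses $G$ from $s$.

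Taking for $G$ the evaluation game of a quantified Boolean formula, whose truth is PSPACE-complete to decide [14], gives the first consequence. For the second, let $G$ be a complete binary tree of depth $H$ in which only $\mathsf P_1$ moves. The first action in $G'$ is then the OR of $2^H$ bits, and each call reveals at most one of them. Computing this OR with error at most $1/3$ takes $\Omega(2^H)$ queries [11]. ∎

The invariance condition of [1] offers no way around this example, because any invariant set that contains $(s,1)$ contains every state used in the argument for $s$.

## VI. Conclusion

Protection against listed opponents can be obtained from every state, with pure state-feedback policies and without exploring an invariant set. For deterministic planners, its worst-case cost is polynomial in the horizon with degree exactly $K(m-1)+n-1$. The method is therefore practical only for very short lists and coarse outcomes, and doing better requires further structure in the game or a weaker guarantee.

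Three questions remain open. We do not know whether randomized planners that may fail with small probability can achieve a smaller degree. For $K\ge2$, our lower bound applies to restricted feedback saddle-points, but our upper bound only provides security levels. Finally, the nested sets of Section III rely on deterministic transitions, so stochastic games appear to need a different argument.

## References

[1] S. Anderson, C. Darken, and J. P. Hespanha, "Zero-sum turn games using Q-learning: finite computation with security guarantees," arXiv:2509.13585, 2025.

[2] G. Tesauro and G. R. Galperin, "On-line policy improvement using Monte-Carlo search," in *Proc. NIPS*, 1996.

[3] X. Yan, P. Diaconis, P. Rusmevichientong, and B. Van Roy, "Solitaire: man versus machine," in *Proc. NIPS*, 2004.

[4] H. S. Chang, R. Givan, and E. K. P. Chong, "Parallel rollout for online solution of partially observable Markov decision processes," *Discrete Event Dynamic Systems*, vol. 14, 2004.

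[5] T. Cazenave, "Nested Monte-Carlo search," in *Proc. IJCAI*, 2009.

[6] B. King, A. Fern, and J. Hostetler, "On adversarial policy switching with experiments in real-time strategy games," in *Proc. ICAPS*, 2013.

[7] M. Lanctot et al., "A unified game-theoretic approach to multiagent reinforcement learning," in *Proc. NIPS*, 2017.

[8] B. H. Zhang and T. Sandholm, "Exponential lower bounds on the double oracle algorithm in zero-sum games," arXiv:2405.06797, 2024.

[9] M. Kearns, Y. Mansour, and A. Y. Ng, "A sparse sampling algorithm for near-optimal planning in large Markov decision processes," *Machine Learning*, vol. 49, 2002.

[10] M. Saks and A. Wigderson, "Probabilistic Boolean decision trees and the complexity of evaluating game trees," in *Proc. FOCS*, 1986.

[11] H. Buhrman and R. de Wolf, "Complexity measures and decision tree complexity: a survey," *Theoretical Computer Science*, vol. 288, 2002.

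[12] E. B. Dynkin, "Game variant of a problem on optimal stopping," *Soviet Mathematics Doklady*, vol. 10, 1969.

[13] J. Yong, "Differential games with switching strategies," *Journal of Mathematical Analysis and Applications*, vol. 145, 1990.

[14] L. J. Stockmeyer and A. R. Meyer, "Word problems requiring exponential time," in *Proc. STOC*, 1973.
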